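# Softplus Neural Networks Can Be Verified Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of answering exact questions about deep networks with smooth activation functions. Verification of ReLU networks is NP-complete. For deep networks with the standard transcendental activations, even decidability has been open, because the available decision procedure relies on Schanuel's conjecture. We resolve this problem for Softplus, LogSigmoid, log-sum-exp and LogSoftmax, in any combination with ReLU. For rational weights and arbitrary depth, verification is $\exists\mathbb R$-complete, and hence decidable in polynomial space, while deciding the sign of the output is PosSLP-complete. Neither result assumes a conjecture or a margin. For Sigmoid, Tanh, ELU, SiLU, Mish, the tanh form of GELU, and transformers built from them, we prove the same classification under a doubly exponentially small margin. The hardness results hold for every activation that is smooth and non-affine on some interval.

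## 1. Introduction

The activation function determines what can be certified about a trained network. A ReLU network is piecewise linear, so a violation of a linear specification can be guessed and then checked by linear programming (Katz et al., 2017; Sälzer & Lange, 2021). The usual smooth activations are built from the exponential function. Questions about them lead to the theory of the real field with exponentiation, whose decidability is an open problem of Tarski and is known only under Schanuel's conjecture (Macintyre & Wilkie, 1996). To our knowledge, exact verification at arbitrary depth has not been shown decidable for any standard transcendental activation (see Ivanov et al., 2019; Isac et al., 2023; Wurm, 2023).

In this work, we prove decidability and determine the exact complexity for
$$\operatorname{sp}(t)=\log(1+e^t).$$
This is Softplus (Dugas et al., 2000), a common replacement for ReLU when derivatives of the network matter, for example in implicit shape models (Gropp et al., 2020).

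The structural advantage of Softplus is that its logarithm undoes its exponential. If we record the exponential of every neuron, then each layer becomes an algebraic relation, and exponentials never nest. The only transcendental quantity left is the number $e$, which enters through the biases and the specification.

We remove this number at polynomial cost. A transcendence measure shows that the answer is unchanged when $e$ is replaced by any number within $2^{-2^{\operatorname{poly}(n)}}$ of it, where $n$ is the size of the instance. Such a number has exponentially many digits, but the arithmetic-geometric mean (AGM) produces one with polynomially many arithmetic operations.

### Contributions.

- We prove that verification of Softplus networks is $\exists\mathbb R$-complete. The upper bound allows unbounded inputs, equality constraints, and conditions on probabilities and derivatives.
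- We prove that a nonzero optimal value of a Softplus network on a box has magnitude at least $2^{-2^{\operatorname{poly}(n)}}$, and that exact evaluation is PosSLP-complete.
- We show that both lower bounds hold for every activation with nonzero curvature on some interval of smoothness.
- We match these lower bounds for other elementary activations and for transformers, under a doubly exponentially small margin.

## 2. Related Work

Ivanov et al. (2019) showed that reachability for Sigmoid networks is decidable with one hidden layer, and at any depth under Schanuel's conjecture. Isac et al. (2023) related verification with piecewise smooth activations to Tarski's problem, and Hankala et al. (2024) did so for training. Wurm (2023) proved $\exists\mathbb R$-hardness of reachability for a range of nonlinear activations. Other work avoids the exact problem by allowing a tolerance (Gao et al., 2012; Bournez et al., 2026). Doron-Arad & Mossel (2026) separated piecewise-linear from polynomial activations in the bit model, using PosSLP for the hardness of gradient signs. We obtain matching upper and lower bounds for deep transcendental networks.

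Several of our tools come from earlier work. Exponential coordinates are used for shallow networks by Ivanov et al. (2019) and Calafiore et al. (2020). Reduction to a single transcendental parameter is used to decide entropic risk problems by Gallego-Hernández & Mansutti (2025), who also use transcendence measures, and by Latha et al. (2026). Our hardness proofs combine multiplication by second differences (Lin et al., 2017) with simulation at a doubly exponentially small scale (Miltzow & Schmiermann, 2021).

The AGM evaluation of elementary functions is classical (Brent, 1976), as is the fact that it needs only $\operatorname{poly}(\log\log(1/\varepsilon))$ arithmetic operations (Borwein & Borwein, 1988; Ahrendt, 1999). Allender et al. (2009) applied it to constants such as $e$ and $\pi$. Tang & Townsend (2026) chained square roots, an AGM logarithm and a root-finding iteration to replace smooth activations by rational networks, node by node. Appendix A uses this chain, in a version that needs no real constants and is valid on doubly exponentially large ranges.

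## 3. Softplus Neural Networks

A network has inputs $(h_1,\dots,h_d)=x$ and nodes
$$h_i=\sigma_i\Bigl(b_i+\sum_{j<i}w_{ij}h_j\Bigr),\qquad i=d+1,\dots,s,$$
with rational weights and biases written in binary. Its output is $F(x)=h_s$, where $\sigma_s$ is the identity. In a *$\sigma$-network*, every hidden node uses $\sigma$.

In a *Softplus network*, each $\sigma_i$ is $\operatorname{sp}$, ReLU or the identity. This class contains LeakyReLU, max pooling, LogSigmoid and Softplus at any rational temperature. It also contains log-sum-exp and LogSoftmax, since $\log(e^a+e^b)=a+\operatorname{sp}(b-a)$.

A *specification* is a Boolean combination of equations and inequalities of two kinds:

- linear ones in $h_1,\dots,h_s$, with rational coefficients;
- polynomial ones in $e^{h_1},\dots,e^{h_s}$ and auxiliary real variables $z_1,z_2,\dots$.

Polynomials are always written using $+,-,\times$ and binary integers. We consider three problems, and write $n$ for the bit length of an instance.

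- **Eval.** Given $F$ and a rational $x$, is $F(x)>0$?
- **Reach.** Given $F$ and a compact rational box $B$, is $F(x)>0$ for some $x\in B$?
- **Verify.** Given a network and a specification, do some real $x$ and $z$ satisfy it?

Reach asks for an adversarial example to a binary classifier. It is a special case of Verify.

A *program* is a straight-line sequence of operations $+,-,\times,\div$, starting from its inputs and the constant $1$. It must never divide by zero on its stated domain. PosSLP asks whether a program without inputs or divisions outputs a positive integer. This problem lies in the counting hierarchy (Allender et al., 2009) and is not known to lie in NP. The class $\exists\mathbb R$ consists of the problems reducible to the truth of existential sentences over $(\mathbb R,+,\times,<)$, and $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ (Canny, 1988). All our reductions are polynomial-time many-one reductions.

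## 4. Our Theoretical Results

For ReLU networks, Eval is in P and Reach is NP-complete. We show that passing to Softplus moves these problems exactly to PosSLP and $\exists\mathbb R$.

### 4.1. Exact Verification of Softplus Networks

Our main result is that the transcendence of Softplus costs nothing beyond real algebra.

**Theorem 4.1 (Exact verification).** *For Softplus networks, Verify and Reach are $\exists\mathbb R$-complete. In particular, both are decidable in polynomial space. Hardness holds even if every hidden node uses $\operatorname{sp}$.*

The upper bound is proved in Appendix B by translating an instance into an equivalent existential sentence with integer coefficients. The lower bound is a case of Theorem 4.4 below.

### 4.2. Exact Evaluation of Softplus Networks

Numerical evaluation can certify that a value is zero only if we know how small a nonzero value can be. The next theorem supplies this bound.

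**Theorem 4.2 (Gap theorem).** *There is an absolute constant $c$ with the following property. If a Softplus network $F$ and a compact rational box $B$ have total bit length $n$, then $\mu=\max_{x\in B}F(x)$ satisfies*
$$\mu=0\qquad\text{or}\qquad|\mu|\ge 2^{-2^{n^c}}.$$

The box may be a single point. The doubly exponential form is necessary, since $0<\operatorname{sp}(-2^n)<e^{-2^n}$.

**Theorem 4.3 (Exact evaluation).** *For Softplus networks, Eval is PosSLP-complete.*

Theorem 4.2 and the upper bound in Theorem 4.3 are proved in Appendix B. The lower bound is again a case of Theorem 4.4.

### 4.3. Extensions to Other Activations and Transformers

Put $\exp_-(t)=e^{\min(t,0)}$ and $\log_+(t)=\log\max(t,1)$. An *elementary network* is a circuit built from rational affine maps, products, the constant $\pi$, and the functions ReLU, $\exp_-$ and $\log_+$.

For $t\ge1$ and rational $a>0$ we have $t^{-a}=\exp_-(-a\log_+t)$. With $w(t)=\exp_-(t)+\exp_-(-t)=1+e^{-|t|}$, we also have
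$$\operatorname{sp}(t)=\operatorname{ReLU}(t)+\log_+w(t),\qquad \operatorname{Sigmoid}(t)=\exp_-(t)/w(t).$$
Elementary networks therefore express Tanh, ELU, SiLU, Mish, the tanh form of GELU, and gated units. They express softmax attention after subtraction of the largest score, and LayerNorm with a positive rational stabilizer.

In the *margin versions* of Eval and Reach, the instance includes an integer $m$ in unary. It is promised that $|F(x)|$, respectively $|\max_BF|$, is at least $2^{-2^m}$. Direct numerical evaluation at this margin uses exponentially many digits.

Call $\sigma$ *curved* if it is $C^4$ near some rational $b$ and $\sigma''(b)\ne0$. Every piecewise $C^4$ activation is either piecewise linear or curved.

**Theorem 4.4 (Classification with a margin).**

1. *For elementary networks, the margin version of Eval reduces to PosSLP, and the margin version of Reach lies in $\exists\mathbb R$.*
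2. *For every curved $\sigma$, the margin versions of Eval and Reach for $\sigma$-networks are PosSLP-hard and $\exists\mathbb R$-hard, respectively. For Eval, the networks can be layered, with parameters from a finite set depending only on $\sigma$.*

Part 1 is proved in Appendix A and part 2 in Appendix C. The derivative of the loss $F(x)^2/2$ with respect to the output bias is $F(x)$. Hence the sign of a gradient entry is PosSLP-hard for every curved activation, which extends the result of Doron-Arad & Mossel (2026) beyond polynomials.

### 4.4. Output Layers, Derivatives and Fine-Tuning

The polynomial conditions allowed in a specification cover several further questions.

**Corollary 4.5.** *Each of the following problems, or its complement, lies in $\exists\mathbb R$.*

1. *Reachability from a rational input polyhedron to a rational output polyhedron, for a Softplus network followed by one Sigmoid, Tanh or Softmax layer and then by a ReLU network.*
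2. *Deciding whether an $\operatorname{sp}$-network is monotone, convex, or $L$-Lipschitz in the Euclidean norm on $\mathbb R^d$, for a given rational $L$.*
3. *Deciding whether real biases and first-layer weights of a Softplus network can bring its cross-entropy loss on a rational data set below a rational threshold, with the other weights fixed.*

*Proof.* Each question is an instance of Verify or its negation.

In part 1, the outputs of the extra layer are rational functions of the exponentials of its pre-activations. They and all later values can be defined as auxiliary variables.

In part 2, if $h=\operatorname{sp}(t)$, then $\operatorname{sp}'(t)=1-e^{-h}$ and $\operatorname{sp}''=\operatorname{sp}'(1-\operatorname{sp}')$. The chain rule thus defines the gradient and Hessian by polynomially many polynomial equations. A violation is a polynomial inequality at some point, with an auxiliary direction in the case of convexity.

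In part 3, take one copy of the network for each data point and regard the trainable parameters as inputs. They enter all pre-activations linearly, with rational coefficients. Each cross-entropy term is a log-sum-exp minus a logit, so the loss is a Softplus network. ∎

### 4.5. Implications

Any complete solver for polynomial real arithmetic is, after a polynomial-time translation, a complete verifier for Softplus networks. In contrast, unless $\mathrm{NP}=\exists\mathbb R$, no curved activation admits a polynomial-time exact translation of Reach into mixed-integer linear programming, as ReLU does.

## 5. Limitations and Future Work

We do not decide exact verification for deep Sigmoid, Tanh or GELU networks. Their exponentials nest, and our upper bounds for them require the margin. For GELU defined through the error function, we prove only hardness.

For Softplus, specifications may be polynomial in the exponentials of the neurons, but must be linear in the neurons themselves. This includes $\ell_1$ and $\ell_\infty$ balls. It excludes Euclidean balls and the training of all weights at once.

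Finally, our results concern the real function defined by a network, and the hard instances have margins far below floating-point precision. We make no claim that the reductions are practical.

## A. Approximation of Elementary Networks by Short Programs

This appendix shows that a program of polynomial length can reproduce an elementary network to doubly exponential accuracy. We construct (1) square roots, (2) the AGM, (3) the logarithm and $\pi$, (4) the exponential, and (5) full networks.

Write $M_j=2^{2^j}$, which a program computes by repeated squaring, and put $M=M_m$. We assume that $m$ exceeds a large absolute constant. This loses nothing, since a program for a larger $m$ also serves a smaller one. Every program in Steps 1–4 can be written down in time polynomial in $m$.

### Step 1: Square roots on a wide interval

**Lemma A.1.** *There is a program $S_m$ with $\sqrt x\le S_m(x)\le(1+1/M)\sqrt x$ on $[1/M,M]$.*

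*Proof.* We use a scaled Newton iteration (cf. Rutishauser, 1963). Suppose that $y/\sqrt x\in[1/M_j,M_j]$. Then $y'=(y+x/y)/2$ satisfies $y'/\sqrt x\in[1,M_j]$. Dividing $y'$ by $M_{j-1}$ moves this ratio into $[1/M_{j-1},M_{j-1}]$. Starting from $y=1$, we reach $y/\sqrt x\in[1/2,2]$ in $m$ steps.

Now $\theta=(y-\sqrt x)/(y+\sqrt x)$ has $|\theta|\le1/3$, and each unscaled Newton step squares $\theta$. After $m$ more steps, $0\le\theta\le3^{-2^m}$, and so $1\le y/\sqrt x\le1+3\theta\le1+1/M$. ∎

### Step 2: The arithmetic-geometric mean

Let $a_0=1$, $b_0=k$, $a_{j+1}=(a_j+b_j)/2$ and $b_{j+1}=\sqrt{a_jb_j}$. For $0<k\le1$, the common limit $\operatorname{AGM}(1,k)$ lies in every interval $[b_j,a_j]$.

**Lemma A.2.** *There is a program that approximates $\operatorname{AGM}(1,k)$ on $[1/M,1]$ with relative error at most $1/M$.*

*Proof.* The ratio $r_j=a_j/b_j\ge1$ satisfies $r_{j+1}=(1+r_j)/(2\sqrt{r_j})$. Therefore
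$$r_{j+1}\le\sqrt{r_j},\qquad r_{j+1}-1\le(r_j-1)^2/8.$$
The first inequality gives $r_m\le2$, and the second then gives $r_{2m}-1\le8M^{-3}$.

Run $2m$ steps with $S_{m+1}$ in place of the square root. The AGM step is monotone and homogeneous, so the computed pair at step $j$ lies coordinatewise between the exact pair and $(1+M^{-2})^j$ times that pair. In particular, every argument of $S_{m+1}$ lies in $[M^{-2},4]$. The final relative error is $O(mM^{-2})\le1/M$. ∎

### Step 3: The logarithm and the constant $\pi$

**Lemma A.3.** *There are programs that approximate $\pi$, and $\log x$ on $[1/M,M]$, with absolute error at most $1/M$.*

*Proof.* Put $I(k)=1/\operatorname{AGM}(1,k)$ for $0<k\le1$. Gauss's formula (Borwein & Borwein, 1987, Ch. 1) and the substitution $t\mapsto k/t$ give
$$\frac\pi2I(k)=\int_0^\infty\frac{dt}{\sqrt{(t^2+1)(t^2+k^2)}}=2\int_0^{\sqrt k}\frac{dt}{\sqrt{(t^2+1)(t^2+k^2)}}.$$
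In the last integral, $1-k/2\le(t^2+1)^{-1/2}\le1$. Moreover,
$$2\int_0^{\sqrt k}\frac{dt}{\sqrt{t^2+k^2}}=\log\frac4k+2\log\frac{1+\sqrt{1+k}}2,$$
where the last term lies in $[0,k/2]$. Hence
$$\Bigl|\frac\pi2I(k)-\log\frac4k\Bigr|\le\frac k2\log\frac4k\le\sqrt k.$$

Let $\Lambda(x)$ be the value of $I(M^{-9})-I(M^{-9}x)$ computed by Lemma A.2 with parameter $m+4$. Both arguments lie in $[M^{-10},M^{-8}]$ and $I(k)\le1/k$, so the computation adds an error of $O(M^{-6})$. Thus
$$\tfrac\pi2\Lambda(x)=\log x+O(M^{-4}).$$
Taking $x=1+M^{-2}$ shows that $\hat\pi=2M^{-2}/\Lambda(1+M^{-2})$ equals $\pi+O(M^{-2})$. It follows that $\hat\pi\Lambda(x)/2=\log x+O(M^{-2}\log M)$. ∎

### Step 4: Newton iteration for the exponential

**Lemma A.4.** *There is a program that approximates $e^t$ on $[-2^m,2^m]$ with relative error at most $1/M$.*

*Proof.* Put $u=t/2^{m+2}$ and $\eta=M^{-2}$. Let $L$ be the logarithm program with error at most $\eta$. Iterate
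$$y_0=1,\qquad y_{j+1}=y_j\bigl(1+u-L(y_j)\bigr).$$
The residual $r_j=u-\log y_j$ satisfies $r_{j+1}=r_j-\log(1+r_j+\xi_j)$ with $|\xi_j|\le\eta$. As long as $|r_j|\le1/4$, we have $y_j\in[1/2,2]$ and $|r_{j+1}|\le r_j^2+2\eta$. Consequently,
$$2|r_{j+1}|\le\max\{(2|r_j|)^2,\,8\eta\}.$$
Since $|r_0|\le1/4$, induction gives $2|r_j|\le\max\{2^{-2^j},8\eta\}$, and so $|r_{m+1}|\le4\eta$. Squaring $y_{m+1}$ a total of $m+2$ times yields $e^{t+\xi}$ with $|\xi|\le2^{m+4}\eta\le1/(2M)$. ∎

### Step 5: Full networks

**Lemma A.5.** *Given an elementary network $F$ of bit length at most $n$, one can construct in time $\operatorname{poly}(n,m)$ a program $R$ with $|R-F|\le2^{-2^m}$ on $[-2^n,2^n]^d$.*

*Proof.* We first approximate each of the three scalar functions to within $1/M$ on $[-M,M]$.

- The function $(t+\sqrt{t^2+M^{-2}})/2$ is within $1/(2M)$ of ReLU. Using $S_{m+2}$ for the root adds at most $M^{-3}$.
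- For $\log_+$, compute $\max(t,1)=1+\operatorname{ReLU}(t-1)$ and then its logarithm, both with parameter $m+1$. The error is at most $3M^{-2}$.
- For $\exp_-$, clip $t$ to $[-2^m,0]$ using $\operatorname{ReLU}(t+2^m)-\operatorname{ReLU}(t)-2^m$, and exponentiate, again with parameter $m+1$. The error is at most $e^{-2^m}+O(M^{-2})\le1/M$.

Now consider the network, which has at most $n$ nodes. Its inputs are bounded by $2^{2n}$, and each node at most squares the current bound. All exact values are therefore bounded by $V=2^{2n2^n}$. On arguments bounded by $V+1$, every node is $4V$-Lipschitz in the maximum norm.

Replace each scalar function, and $\pi$, by its program with parameter $m'$. The largest error $\Delta_i$ among the first $i$ nodes obeys $\Delta_i\le4V\Delta_{i-1}+1/M_{m'}$, provided that $\Delta_{i-1}\le1$ and $M_{m'}\ge V+1$. Choose $m'=m+O(n)$ so that $M_{m'}\ge(5V)^nM$. Induction then gives $\Delta_i\le(5V)^i/M_{m'}\le1/M$. ∎

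**Proof of Theorem 4.4, part 1.** Take $R$ from Lemma A.5 with error smaller than the margin.

For Eval, $F(x)>0$ if and only if $R(x)>0$. Build the rational input from the constant $1$, and remove divisions by carrying a numerator and a denominator for every value. If this gives $R(x)=p/q$, the PosSLP instance is the program for $pq$.

For Reach, the answer is yes if and only if $R(x)>0$ for some $x\in B$. Introduce one variable and one equation for each instruction, writing $a=b/c$ as $ac=b$. No divisor vanishes on $B$, so these equations determine all the variables. The result is an existential sentence of polynomial length. ∎

## B. Reduction of Softplus Networks to Real Algebra

This appendix proves the exact upper bounds. We (1) pass to exponential coordinates, (2) show that the resulting formula is stable near $e$, (3) eliminate $e$, and (4) deduce the gap theorem and the bound for evaluation. All formulas have integer coefficients.

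### Step 1: Exponential coordinates

**Lemma B.1.** *Given a Softplus network and a specification, one can construct in polynomial time an existential formula $\Phi(t)$ such that $\Phi(e)$ holds if and only if the specification is satisfiable. The same is true with one auxiliary variable left free.*

*Proof.* Introduce variables $y_i>0$ for $e^{h_i}$. Consider an affine form $\lambda=a_0+\sum_ja_jh_j$ that occurs as a pre-activation or in a linear condition. Let $D$ be the product of the denominators of its coefficients, and put $p_j=Da_j\in\mathbb Z$. Introduce $v_\lambda>0$ and the equation
$$v_\lambda^{D}=t^{p_0}\prod_jy_j^{p_j}.$$
At $t=e$, its unique positive solution is $v_\lambda=e^\lambda$. Move factors with negative exponents to the left. All exponents have polynomially many bits, so repeated squaring with fresh variables expresses the equation by polynomially many quadratic equations.

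For a node $h_i=\sigma_i(\lambda)$, impose
$$y_i=1+v_\lambda,\qquad y_i=\max\{1,v_\lambda\},\qquad\text{or}\qquad y_i=v_\lambda,$$
according as $\sigma_i$ is $\operatorname{sp}$, ReLU or the identity. The maximum is written as a disjunction of two cases.

In the specification, replace each comparison of $\lambda$ with $0$ by the same comparison of $v_\lambda$ with $1$, and replace each $e^{h_i}$ by $y_i$. Conjoin the result with all the constraints above, and quantify the variables other than $t$.

At $t=e$, positive vectors $(y_1,\dots,y_d)$ correspond bijectively to inputs $x\in\mathbb R^d$. By induction over the nodes, the constraints force every other $y_i$ and $v_\lambda$ to take its intended value. Each condition in the specification therefore keeps its truth value. ∎

### Step 2: Stability near $e$

We use two published results.

**Quantifier elimination** (Basu et al., 2006, Thm. 14.16). Consider an existential formula with $k$ quantified variables and two free variables, whose polynomials have degree at most $D\ge2$ and coefficients of at most $\tau$ bits. It is equivalent over $\mathbb R$ to a quantifier-free formula whose integer polynomials have degree $D^{O(k)}$ and coefficients of $\tau D^{O(k)}$ bits.

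**Transcendence measure for $e$** (Nesterenko & Waldschmidt, 1996, Thm. 4). There is an absolute constant $C$ with the following property. If $P\in\mathbb Z[t]$ is nonzero, has degree at most $D$, and has coefficients whose absolute values sum to at most $L\ge3$, then
$$|P(e)|\ge\exp\bigl(-CD^2(D+\log L)\bigr).$$

**Lemma B.2.** *There is an absolute integer $c_0$ such that, for every existential formula $\Psi(t,z)$ of length $N\ge2$ and $\gamma=2^{-2^{N^{c_0}}}$:*

1. *$\Psi(t,0)$ has the same truth value for all $t$ with $|t-e|\le\gamma$;*
2. *every nonzero boundary point of $\{z\in\mathbb R:\Psi(e,z)\}$ has absolute value at least $\gamma$.*

*Proof.* The polynomials of $\Psi$ have degree at most $N$ and coefficients of $O(N)$ bits. After quantifier elimination, the truth of $\Psi$ is determined by the signs of nonzero integer polynomials
$$Q(t,z)=\sum_ia_i(t)z^i$$
whose degrees and coefficient bit lengths are at most $K=2^{O(N\log N)}$. By the transcendence measure and direct estimates, each nonzero $a_i$ satisfies
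$$|a_i(e)|\ge\exp(-O(K^3)),\qquad \max_{[2,3]}\bigl(|a_i|+|a_i'|\bigr)\le\exp(O(K)).\tag{1}$$

By (1) and the mean value theorem, each $Q(t,0)=a_0(t)$ either vanishes identically or has no root within $\exp(-O(K^3))$ of $e$. Its sign is constant on that interval, which gives part 1.

A boundary point $z$ is a root of some $Q(e,\cdot)$, since otherwise all signs would be constant near $z$. Let $a_r$ be the nonzero coefficient of this $Q$ of least index. If $0<|z|\le1$, then dividing $Q(e,z)=0$ by $z^r$ gives
$$|a_r(e)|\le|z|\sum_{i>r}|a_i(e)|.$$
By (1), $|z|\ge\exp(-O(K^3))$, which gives part 2. In both parts, the bound exceeds $\gamma$ when $c_0$ is large enough. ∎

### Step 3: Eliminating the constant $e$

**Proof of Theorem 4.1.** Construct $\Phi$ by Lemma B.1, and let $N=\operatorname{poly}(n)$ be its length. Apply Lemma A.4 at the argument $1$ with $m=N^{c_0}+O(1)$. This gives a program of polynomial length whose output $\hat e$ satisfies $|\hat e-e|\le\gamma$. By Lemma B.2, part 1, $\Phi(e)$ and $\Phi(\hat e)$ are equivalent.

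Write the program as a system of equations, with one variable per instruction and $t$ as its output. Conjoin this system with $\Phi(t)$ and quantify all variables. The resulting existential sentence is true exactly when the specification is satisfiable. Thus Verify, and with it Reach, lies in $\exists\mathbb R$.

Since $\operatorname{sp}''(0)=1/4$, Softplus is curved, and hardness follows from Theorem 4.4, part 2. ∎

### Step 4: The gap theorem and exact evaluation

**Proof of Theorem 4.2.** Apply Lemma B.1 to the specification "$x\in B$ and $e^{F(x)}\ge1+z$", leaving $z$ free. At $t=e$, the formula defines the half-line $(-\infty,e^\mu-1]$. If $\mu\ne0$, then Lemma B.2, part 2, gives $|e^\mu-1|\ge\gamma$. Since $|e^\mu-1|\le2|\mu|$ for $|\mu|\le1$, we obtain $|\mu|\ge\gamma/2$. The formula has length polynomial in $n$, so the theorem follows. ∎

**Proof of Theorem 4.3.** Theorem 4.2 with $B=\{x\}$ gives a number $g=2^{-2^{\operatorname{poly}(n)}}$, computable by a short program, such that either $F(x)\le0$ or $F(x)\ge g$. Lemma A.5 gives a program $R$ with $|R(x)-F(x)|\le g/4$. Hence $F(x)>0$ if and only if $R(x)-g/2>0$. Removing divisions as in Appendix A produces one PosSLP instance. Hardness follows from Theorem 4.4, part 2. ∎

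## C. Fundamental Limits for Curved Activations

This appendix proves Theorem 4.4, part 2. We (1) build an approximate squaring gate and a very small number, (2) simulate programs, and (3) simulate systems of quadratic equations. Constants depend only on $\sigma$, and $\|\cdot\|$ is the maximum norm or its induced matrix norm.

### Step 1: Squaring at a small scale

Let $b$ be a rational point at which $\sigma$ is curved, and put $\kappa=|\sigma''(b)|$. Define
$$\varphi(v)=\operatorname{sign}(\sigma''(b))\bigl(\sigma(b+v)+\sigma(b-v)-2\sigma(b)\bigr),\qquad\psi(u)=\kappa\,\varphi(u/\kappa).$$
Three $\sigma$-nodes with rational parameters compute $\varphi$. By Taylor's theorem, there are $C\ge1$ and $0<\rho\le1/4$ such that
$$|\psi(u)-u^2|\le Cu^4,\qquad u^2/2\le\psi(u)\le2u^2\qquad(|u|\le\rho).\tag{2}$$

Fix $u_*\in(0,\rho]$ with $u_*/\kappa$ rational. We build circuits from $\psi$, rational linear maps and the constant $u_*$. Dividing every value in such a circuit by $\kappa$ turns each $\psi$ into $\varphi$ and leaves the linear maps unchanged. The result is a $\sigma$-network with rational parameters, so it suffices to work with $\psi$.

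Let $\delta$ be obtained by applying $\psi$ to $u_*$ a total of $r$ times. By (2), $2\psi(u)\le(2u)^2$ and $\psi(u)/2\ge(u/2)^2$. Therefore
$$2^{-2^{r+O(1)}}\le\delta\le2^{-2^r}.\tag{3}$$

### Step 2: Hardness of evaluation

Take a PosSLP instance. Replacing its output $a$ by $2a-1$ preserves the answer and makes the output nonzero. Let the resulting program have values $X_0=1,X_1,\dots,X_T$. All are bounded in absolute value by $K=2^{2^T}$.

Store the values in a vector, starting from $X^{(0)}=(1,0,\dots,0)$. Step $j$ replaces coordinate $j$ by $X_aX_{a'}$ or $X_0(X_a\pm X_{a'})$, according to the instruction, and replaces every other coordinate $X_i$ by $X_0X_i$. Each new coordinate is a product of two linear forms. The identity $pq=((p+q)^2-(p-q)^2)/4$ therefore writes the step as
$$X^{(j)}=B_j\bigl(A_jX^{(j-1)}\bigr)^2,\qquad\|A_j\|\le3,\quad\|B_j\|\le\tfrac12,$$
where the square acts entrywise. This map is homogeneous of degree two, and it is $18K$-Lipschitz on the ball of radius $2K$.

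Our circuit computes $\delta$, and then
$$u^{(0)}=\delta X^{(0)},\qquad u^{(j)}=B_j\psi\bigl(A_ju^{(j-1)}\bigr).$$
Let $\Delta_j=\|\delta^{-2^j}u^{(j)}-X^{(j)}\|$, so that $\Delta_0=0$. If $\Delta_{j-1}\le1$ and $6K\delta\le\rho$, then (2) gives
$$\Delta_j\le18K\Delta_{j-1}+C\delta^2(6K)^4.$$
By (3), we can choose $r=2T+O(1)$ so that $6K\delta\le\rho$ and $(18K)^TC\delta^2(6K)^4\le1/2$. Induction then gives $\Delta_j\le1/2$ for every $j\le T$.

Since $X_T$ is a nonzero integer, the last coordinate of $u^{(T)}$ has the sign of $X_T$. Its absolute value is at least $\delta^{2^T}/2\ge2^{-2^{3T+O(1)}}$, which gives the required margin. The associated $\sigma$-network takes the input $u_*/\kappa$ and is layered. Its hidden biases equal $b$, and its weights are bounded integer multiples of $1/4$.

### Step 3: Hardness of reachability

It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ has a solution in $[1/2,2]^d$ (Abrahamsen et al., 2022). Given such a system, use the variables $u=(x_0,x_1,\dots,x_d,s_1,\dots,s_d)$. Represent its equations by the quadratic forms
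$$x_0(x_i-x_0),\qquad x_0(x_i+x_j-x_l),\qquad x_ix_j-x_0^2,$$
and represent the range of each $x_i$ by the form
$$(2x_i-x_0)(2x_0-x_i)-s_i^2.$$
Call all these forms $q_1,\dots,q_k$, and let $Q(u)=\max_j|q_j(u)|$. The range forms and the inequality $5x_ix_0\le x_i^2+\frac{25}4x_0^2$ give $x_i^2+s_i^2\le5x_0^2+Q(u)$. Hence
$$\|u\|^2\le5x_0^2+Q(u).\tag{4}$$

If the system is solvable, then $Q(\bar u)=0$ for some $\bar u$ with $\bar x_0=1$ and $\|\bar u\|\le2$. Conversely, by (4), any nonzero zero of $Q$ has $x_0\ne0$ and rescales to a solution.

If the system is unsolvable, the minimum of $Q$ on $\|u\|=1$ is therefore positive. This minimum is the boundary point of $\{z:\exists u\ (\|u\|=1\wedge Q(u)\le z)\}$. Lemma B.2, part 2, and homogeneity give
$$Q(u)\ge\gamma\|u\|^2\quad\text{for all }u,\qquad\gamma=2^{-2^{\operatorname{poly}(k)}}.\tag{5}$$

Define $\tilde q_j$ by replacing each product $pq$ of linear forms in $q_j$ by $(\psi(p+q)-\psi(p-q))/4$. Let $\tilde Q=\max_j|\tilde q_j|$. Each form has a bounded number of terms with bounded coefficients. By (2), there are thus constants $C_1$ and $\rho_1>0$, with $C_1\rho_1^2\le1/2$ and $\rho_1/\kappa$ rational, such that
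$$|\tilde q_j(u)-q_j(u)|\le C_1\|u\|^4,\qquad|\tilde q_j(u)|\le\rho\qquad(\|u\|\le\rho_1).\tag{6}$$
Combining (4) and (6) yields
$$\|u\|^2\le10x_0^2+2\tilde Q(u)\qquad(\|u\|\le\rho_1).\tag{7}$$

Our circuit has inputs $x_i,s_i\in[-\rho_1,\rho_1]$ for $1\le i\le d$. It computes $x_0=\delta$, with $r$ large enough that $2\delta\le\rho_1$ and $\sqrt k\,\delta^2\le1$. It also computes $\beta=\psi(\psi(\psi(\delta)))$, which lies in $[2^{-7}\delta^8,2^7\delta^8]$ by (2). For a fixed integer $C_2\ge2^{16}C_1^2+1$, its output is
$$G=C_2k\beta-\sum_{j=1}^k\psi\bigl(\tilde q_j(u)\bigr).$$

Suppose first that the system is solvable. At $u=\delta\bar u$, (6) gives $|\tilde q_j|\le16C_1\delta^4$. The sum is then at most $2^9C_1^2k\delta^8\le2^{16}C_1^2k\beta$, and so $\max G\ge\beta$.

Suppose next that the system is unsolvable and that $G>-\beta$ at some input. By (2), every term of the sum is nonnegative and $\tilde Q^2/2\le(C_2k+1)\beta$. Thus $\tilde Q=O(\sqrt k\,\delta^4)$. Now (7) gives $\|u\|^2=O(\delta^2)$, and (6) gives $Q(u)=O(\sqrt k\,\delta^4)$. On the other hand, (5) gives $Q(u)\ge\gamma\delta^2$. By (3), these bounds contradict each other for a suitable $r=\operatorname{poly}(k)$. For this $r$, we have $\max G\le-\beta$.

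The associated $\sigma$-network has polynomial size, and its inputs range over a rational box. Its maximum is positive exactly when the system is solvable, and has absolute value at least $\beta/\kappa\ge2^{-2^{r+O(1)}}$. This completes the proof of Theorem 4.4. ∎
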